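\documentclass{amsart}
\usepackage[a4paper, margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\X}{\mathcal{X}}
\allowdisplaybreaks

\title{\textbf{The critical pooling rate for deep convolutional neural networks based on the special affine Fourier transform}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
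This paper determines how much pooling a wavelet network based on the special affine Fourier transform (SAFT) can bear without losing energy. We show that, along a path chosen according to its energy, the logarithm of the frequency follows a Gaussian random walk whose drift $-\gamma<0$ and variance $\sigma^2>0$ are the same for all square integrable inputs. We deduce a necessary and sufficient condition for energy conservation when the pooling factors are constant or are arbitrary powers of two. In particular, such a network which pools $\rho$ octaves per layer conserves energy if and only if $\rho\le\gamma$. We further prove exponential energy decay at every subcritical rate, and we locate the depth at which the energy leaves the network. Finally, we estimate $\gamma$ for narrow band wavelets and for the Haar wavelet. The results hold in every dimension and include the case of the classical Fourier transform.
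\end{abstract}

\maketitle

\section{\textbf{Introduction}}

The special affine Fourier transform (SAFT) goes back to the work of Abe and Sheridan \cite{AS} in optics. For real parameters $A=\{a,b,c,d,p,q\}$ with $ad-bc=1$ and $b\ne0$, it is given by
\[
\mathcal F_Af(\omega)=\frac1{\sqrt{|b|}}\int_\R f(t)\,e^{\frac{\pi i}{b}\left(at^2+2pt-2\omega t+d\omega^2+2(bq-dp)\omega\right)}\,dt .
\]
This family contains the Fourier, fractional Fourier and Fresnel transforms. Each member carries its own translation and convolution, obtained from the classical ones by means of a chirp.

Mallat \cite{M} constructed a deep convolutional neural network (DCNN), the scattering transform, by iterating wavelet convolutions and the modulus. Wiatowski and B\"olcskei \cite{WB} added pooling, modelled by a dilation with factor $s_k\ge1$ in the $k$-th layer. They proved that the features of depth $k$ become translation invariant when $s_1\cdots s_k\to\infty$. Biswas et al.\ \cite{BMR} carried this construction over to the fractional Fourier transform, and Ramakrishnan and Varrier \cite{RV} carried it over to the SAFT. In these three works it is the pooling which produces the invariance.

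A second requirement is that the features retain the energy of the input. Mallat \cite{M} proved this under an admissibility condition, by showing that the energy moves towards low frequencies as the depth grows. Waldspurger \cite{Wa} and Wiatowski et al.\ \cite{WGB} showed, for certain one-dimensional wavelets, that it moves at least geometrically fast. In \cite{CL}, Czaja and Li obtained exponential energy decay for uniform covering frames. F\"uhr and Getter \cite{FG} found that for wavelets no rate of decay is valid on all of $L^2$, and they obtained rates on Sobolev-type spaces. Recently, Getter \cite{G} proved energy conservation for every Parseval filter bank whose low-pass filter does not vanish at the origin. All these theorems concern networks without pooling.

\subsection{Our contributions}
In \cite{RV}, the two requirements are studied under incompatible hypotheses. The invariance theorem needs large pooling factors, and the examples take $s_k=k^2$, whereas the analysis of energy assumes $s_k=1$. The same gap separates \cite{WB} from \cite{WGB}. We determine when one wavelet network can meet both requirements. Pooling raises frequencies and the modulus lowers them, so a bound on the speed of the energy does not suffice. One has to show that there is an exact speed and that it does not depend on the input.

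In Section 2, we express the propagated energy as the survival probability of a random sequence of scales $j_1,j_2,\dots$. In Section 3, we prove that the feature maps become localized in space and frequency simultaneously. We also show, for arbitrary pooling factors, that sufficiently slow pooling conserves energy and that sufficiently fast pooling, such as $s_k=k^2$, does not.

In Section 4, we prove that the network forgets its input. Suppose that the pooling factors are all equal or are all powers of two, and put $S_k=\log_2(s_1\cdots s_k)$. We obtain constants $\gamma,\sigma,\varepsilon>0$ such that, for every nonzero $f\in L^2(\R^n)$,
\[
j_{k+1}=S_k-\gamma k+\sigma G_k+O(k^{1/2-\varepsilon})\qquad\text{almost surely},
\]
where $G_k$ is a standard Gaussian random walk (Theorem \ref{thm:law}).

Section 5 contains the main result, Theorem \ref{thm:main}: \emph{the network conserves energy if and only if $S_k-\gamma k+\sigma G_k$ is almost surely unbounded below.} Otherwise energy is lost on an open dense set of inputs, and the feature extractor has no positive lower bound. For $S_k=\rho k+O(1)$ the condition reads $\rho\le\gamma$. We also show that, for $\rho<\gamma$ and a window of size $2^J$, the energy leaves the network at depth $J/(\gamma-\rho)$, with a Gaussian profile of width of order $\sqrt J$. Examples are given in Section 6. To our knowledge these results are new for the classical Fourier transform as well, and the law of the scales and the Gaussian profile are new even for Mallat's transform without pooling.

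Several ideas are borrowed. The path measure is a version of the scattering measure of \cite{M}. Dilation covariance is used in \cite{FG} and \cite{RV}, and the positivity of the autocorrelation of a feature map is the main tool of \cite{G}. The combination of drift and coupling in Section 4 follows the pattern of the weak Harris theorem of Hairer et al.\ \cite{HMS}, and Lemma \ref{lem:corrector} is an instance of Gordin's martingale approximation. For linear maps in finite dimensions, Markov chains of the kind studied here are known as quantum trajectories \cite{BFPP}.

Throughout, $\|\cdot\|$ is the norm of $L^2(\R^n)$ and $\hat f(\xi)=\int f(x)e^{-2\pi ix\cdot\xi}\,dx$. We work with the following filters.

\begin{definition}
Nonzero functions $\psi^1,\dots,\psi^{r_0}$ on $\R^n$ form a \emph{wavelet family} if they belong to $H^{\varepsilon_0}(\R^n)$ for some $\varepsilon_0>0$, satisfy $|\psi^r(x)|\le C(1+|x|)^{-2n-1}$, and
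\begin{equation}\label{eq:LP}
\sum_{j\in\Z}\sum_{r=1}^{r_0}|\hat\psi^r(2^{-j}\xi)|^2=1\qquad\text{for a.e. }\xi .
\end{equation}
For $\lambda=(j,r)\in\Lambda:=\Z\times\{1,\dots,r_0\}$, we write $\psi_\lambda=2^{jn}\psi^r(2^j\cdot)$ and call $j$ the \emph{scale} of $\lambda$.
\end{definition}

The Haar, Daubechies and Meyer wavelets and their tensor products are examples. No analyticity is assumed. Each $\hat\psi^r$ is Lipschitz, and it vanishes at $0$ by \eqref{eq:LP}. If $|\hat\psi^r(\xi)|=y$ with $|\xi|\ge2$, then $|\hat\psi^r|\ge y/2$ on a ball of radius $cy$ about $\xi$, so that $y^{n+2}|\xi|^{2\varepsilon_0}\le C$. Hence we can fix $\alpha\in(0,\frac14]$ such that
\begin{equation}\label{eq:alpha}
\psi^r\in H^\alpha(\R^n),\qquad |\hat\psi^r(\xi)|\le C\min(|\xi|,|\xi|^{-\alpha}).
\end{equation}
In particular, \eqref{eq:LP} converges locally uniformly on $\R^n\setminus\{0\}$. Positive constants $c,C$ may depend on the wavelet family and may change from line to line.

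\section{\textbf{SAFT wavelet networks and their path measures}}

Let $a,b\in\R^n$ with all $b_l\neq0$. We recall from \cite{RV} the chirp modulation, the $\A$-convolution, the $\A$-dilation and the nonlinearity:
\begin{gather*}
C_{\frac ab}f(x)=\exp\Big(\pi i\sum_{l=1}^n\frac{a_lx_l^2}{b_l}\Big)f(x),\qquad
f\star_\A g=|b_1\cdots b_n|^{-1/2}\,C_{-\frac ab}\big(C_{\frac ab}f*C_{\frac ab}g\big),\\
D_s^\A=C_{-\frac ab}D_sC_{\frac ab},\qquad \mathcal M^\A f=C_{-\frac ab}|C_{\frac ab}f|,
\end{gather*}
where $D_sf=s^{n/2}f(s\,\cdot)$. The remaining parameters of the SAFT do not enter, and their letters will be reused.

\begin{definition}
Fix a wavelet family, an integer $J$ and pooling factors $s_k\ge1$. Let $\Lambda_J=\{(j,r)\in\Lambda:j\ge-J\}$, and let $\varphi\in L^2(\R^n)$ satisfy $|\hat\varphi|^2=\sum_{\lambda\notin\Lambda_J}|\hat\psi_\lambda|^2$. The atoms of the \emph{SAFT wavelet network} are $g_\lambda=|b_1\cdots b_n|^{1/2}C_{-\frac ab}\psi_\lambda$, $\lambda\in\Lambda_J$, and its output-generating atom is $g_0=|b_1\cdots b_n|^{1/2}C_{-\frac ab}\varphi$. For $q=(\lambda_1,\dots,\lambda_k)\in\Lambda_J^k$, put
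\[
U^\A_k[\lambda]f=D^\A_{s_k}\mathcal M^\A(f\star_\A g_\lambda),\qquad U^\A[q]=U_k^\A[\lambda_k]\cdots U_1^\A[\lambda_1].
\]
The feature vector $\Phi(f)$ consists of the families $\Phi^k(f)=\{U^\A[q]f\star_\A g_0:q\in\Lambda_J^k\}$, $k\ge0$, and $|||\cdot|||$ denotes the $\ell^2(L^2)$ norm. The energy remaining at depth $N$ is $W_N(f)=\sum_{q\in\Lambda_J^N}\|U^\A[q]f\|^2$.
\end{definition}

By \eqref{eq:LP}, $\|f\|^2=\sum_{k<N}|||\Phi^k(f)|||^2+W_N(f)$. Thus $|||\Phi(f)|||^2=\|f\|^2-W_\infty(f)$, where $W_\infty=\lim_NW_N$.

\begin{definition}
The network \emph{conserves energy} if $|||\Phi(f)|||=\|f\|$ for all $f\in L^2(\R^n)$. It \emph{traps energy} if $|||\Phi(f)|||<\|f\|$ on an open dense subset of $L^2(\R^n)$ and, for every $f$, $|||\Phi(D^\A_{2^m}f)|||\to0$ as $m\to\infty$.
\end{definition}

A network which traps energy satisfies no inequality $|||\Phi(f)|||\ge c\|f\|$. So it also fails to conserve energy in the weaker sense of \cite{WGB}.

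\begin{remark}\label{rem:chirp}
For all $\lambda\in\Lambda$, put $U_k[\lambda]f=D_{s_k}|f*\psi_\lambda|$, and define $U[q]$ for $q\in\Lambda^k$ by composition. Then $U^\A[q]=C_{-\frac ab}U[q]C_{\frac ab}$ for $q\in\Lambda_J^k$. Hence the network is unitarily equivalent to the one with $a=0$.
\end{remark}

Since $\sum_{\lambda\in\Lambda}\|U_k[\lambda]f\|^2=\|f\|^2$, Kolmogorov's extension theorem allows the following definition.

\begin{definition}
For $f\ne0$, the \emph{path measure} $\PP_f$ is the law of a random sequence $\lambda_k=(j_k,r_k)$, $k\ge1$, in $\Lambda$, which begins with $q\in\Lambda^k$ with probability $\PP_f(q)=\|U[q]f\|^2/\|f\|^2$. We write $f^q=U[q]f/\|U[q]f\|$ and $u_k=f^{(\lambda_1,\dots,\lambda_k)}$.
\end{definition}

Given the first $k$ steps, the rest of the path has law $\PP_{u_k}$, formed with the factors $s_{k+1},s_{k+2},\dots$. If $\|f\|=1$ and $F\ge0$ is homogeneous of degree two, then $\EE_fF(u_k)=\sum_{q\in\Lambda^k}F(U[q]f)$. Recall that $S_k=\log_2(s_1\cdots s_k)$, with $S_0=0$.

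\begin{lemma}\label{lem:path}
Let $f,g\in L^2(\R^n)$ be nonzero.
\begin{enumerate}
\item[(i)] $W_N(f)=\|f\|^2\,\PP_{C_{a/b}f}(j_1,\dots,j_N\ge-J)$.
\item[(ii)] Replacing $f$ by $D_2f$ adds $1$ to every $j_k$, in law. The law of $(j_{k+1}-S_k)_{k\ge0}$ under $\PP_f$ does not change when the pooling factors are multiplied by powers of two.
\item[(iii)] If $t\ge-\infty$ and $E$ is an event contained in $\{j_1\ge t\}$, then
\[
\Big|\|f\|\,\PP_f(E)^{1/2}-\|g\|\,\PP_g(E)^{1/2}\Big|^2\le\sum_{\lambda:\,j\ge t}\|(f-g)*\psi_\lambda\|^2\le\|f-g\|^2 .
\]
In particular, $|\PP_f(E)-\PP_g(E)|\le2\|f-g\|$ for all events $E$ if $\|f\|=\|g\|=1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) follows from Remark \ref{rem:chirp}. Part (ii) follows by applying $(D_2f)*\psi_{j+1,r}=D_2(f*\psi_{j,r})$ in each layer. If $E$ depends on the first $k$ steps, then $\|f\|\PP_f(E)^{1/2}$ is the $\ell^2(L^2)$ norm of $(U[q]f)_{q\in E}$. The modulus is nonexpansive, so the sum of $\|U[q]f-U[q]g\|^2$ over the paths $q\in\Lambda^k$ beginning with $\lambda$ is at most $\|(f-g)*\psi_\lambda\|^2$. This gives (iii) for such events. They approximate every event in the measure $\PP_f+\PP_g$.
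\end{proof}

\begin{proposition}\label{prop:reduction}
Let $j_*=\inf_kj_k$. If $\PP_f(j_*=-\infty)=1$ for a dense set of $f$, then the network conserves energy for every $J$. If $\PP_f(j_*=-\infty)=0$ for a dense set of $f$, then it traps energy for every $J$.
\end{proposition}

\begin{proof}
We may take $a=0$, so that $W_\infty(f)=\|f\|^2\PP_f(j_*\ge-J)$. By Lemma \ref{lem:path}(iii), each hypothesis extends to all $f\ne0$, and $W_\infty$ is continuous. The first assertion follows.

Under the second hypothesis, $W_\infty(D_{2^m}f)=\|f\|^2\PP_f(j_*\ge-J-m)\to\|f\|^2$. It remains to show that the open set $\{W_\infty>0\}$ is dense. Given $f$ and any $g\ne0$, put $f_m=f+D_{2^m}g$ and $E_m=\{j_*\ge-J,\ j_1\ge m/2\}$. Then $\PP_{D_{2^m}g}(E_m)\to1$. Lemma \ref{lem:path}(iii) with $t=m/2$ gives $\|f_m\|^2\PP_{f_m}(E_m)\to\|g\|^2$. Hence $W_\infty(f_m)>0$ for large $m$, and $\|f_m-f\|=\|g\|$ is as small as we please.
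\end{proof}

\section{\textbf{Localization of the feature maps in space and frequency}}

We measure the spread of a function in frequency and in space by
\[
I_0(f)=\int|\xi|^{2\alpha}|\hat f(\xi)|^2\,d\xi,\qquad B(f)=\int|x|^{2n}|f(x)|^2\,dx .
\]
Then $I_0(D_sf)=s^{2\alpha}I_0(f)$ and $B(D_sf)=s^{-2n}B(f)$. Let $\mathcal D$ be the dense space of all $f\in L^2(\R^n)$ for which both are finite. Put
\[
\nu=\frac{\alpha}{n+\alpha}\le\frac15,\qquad\kappa=1-\nu,\qquad\text{so that}\quad\alpha\kappa=n\nu .
\]

\begin{lemma}\label{lem:contraction}
We have $I_0(|v|)\le I_0(v)$ for all $v\in H^\alpha$. Moreover, there exists $\eta\in(0,1)$, independent of the pooling factors, such that for all real $v\in H^\alpha$,
\[
\sum_{q\in\Lambda^{n+1}}I_0(U[q]v)\le(1-\eta)(s_1\cdots s_{n+1})^{2\alpha}I_0(v).
\]
\end{lemma}

\begin{proof}
Let $\varrho_v(y)=\operatorname{Re}\langle v,v(\cdot-y)\rangle$. Then $I_0(v)=c\int(\|v\|^2-\varrho_v(y))|y|^{-n-2\alpha}\,dy$ and $\varrho_{|v|}\ge\varrho_v$. Hence
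\[
\Gamma(v):=I_0(v)-I_0(|v|)=c\int(\varrho_{|v|}-\varrho_v)(y)\,|y|^{-n-2\alpha}\,dy\ge0 .
\]
For a real even $K\in L^1$, put $Q_K(v)=\int\hat K|\hat v|^2=\int K\varrho_v$ and $[K]=\sup_y|y|^{n+2\alpha}|K(y)|$. Then
\begin{equation}\label{eq:gain}
|Q_K(|v|)-Q_K(v)|\le C[K]\,\Gamma(v).
\end{equation}

Now let $v$ be real and $k=n+1$. Moving the dilations to the left, we get $U[q]v=D_{s_1\cdots s_k}v_q$ for $q\in\Lambda^k$. Here $v_\emptyset=v$ and $v_{(q,\lambda)}=|v_q*\psi_\lambda^{(i)}|$ for $q\in\Lambda^{i-1}$, where $\hat\psi^{(i)}_\lambda(\xi)=\hat\psi_\lambda(t_i\xi)$ and $t_i=s_1\cdots s_{i-1}$. Halving $t_i$ only relabels the filters, so we may assume $1\le t_i<2$. By \eqref{eq:LP},
\begin{equation}\label{eq:telescope}
I_0(v)-\sum_{q\in\Lambda^k}I_0(v_q)=\sum_{i=1}^k\sum_{(q,\lambda)\in\Lambda^i}\Gamma\big(v_q*\psi^{(i)}_\lambda\big).
\end{equation}
We have to bound this from below by $\eta I_0(v)$.

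Choose $l$ so large that the even function
\[
m(\xi)=\frac12\sum_{|j|\le l}\sum_r\big(|\hat\psi_{j,r}(\xi)|^2+|\hat\psi_{j,r}(-\xi)|^2\big)
\]
is at least $\frac12$ for $1\le|\xi|\le4$. Note that $0\le m\le C\min(1,|\xi|^2)$. For $0<\delta<1$, let $\chi(y)=e^{-\pi\delta^2|y|^2}-e^{-\pi|y|^2}\ge0$. For $j\in\Z$ and $0\le i\le k$, define $K_{j,i}$ by
\[
\hat K_{j,i}(\xi)=2^{2\alpha j}\,\hat\chi(2^{-j}\xi)\prod_{i<i'\le k}m(2^{-j}t_{i'}\xi).
\]
We have $\hat\chi(\xi)=\delta^{-n}e^{-\pi|\xi/\delta|^2}-e^{-\pi|\xi|^2}$. Write $z_j=2^{-j}|\xi|$, and keep in the negative part only the term with $1\le z_j<2$. This gives
\[
|\xi|^{-2\alpha}\sum_j\hat K_{j,0}(\xi)\le C\delta^{-n}\sum_jz_j^{2k-2\alpha}e^{-\pi z_j^2/\delta^2}-2^{-k-1}e^{-4\pi}\le C\delta^{2k-2\alpha-n}-2^{-k-1}e^{-4\pi}.
\]
Fix $\delta$ so that the right-hand side is negative. Since also $\sum_j|\hat K_{j,0}(\xi)|\le C|\xi|^{2\alpha}$, we may integrate termwise, and
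\begin{equation}\label{eq:negative}
\sum_jQ_{K_{j,0}}(v)\le-cI_0(v).
\end{equation}
The functions which are $O((1+|y|)^{-2n-1})$ are closed under convolution. Hence $[K_{j,i}]=[K_{0,i}]\le C$, uniformly in $t_1,\dots,t_k$.

Let $\mathcal Q_{j,i}$ be the set of paths of length $i$ all of whose scales lie in $[j-l,j+l]$. Put $Z_{j,i}=\sum_{q\in\mathcal Q_{j,i}}Q_{K_{j,i}}(v_q)$. Each $v_q$ is real, so $|\hat v_q|^2$ is even, and therefore
\[
Z_{j,i-1}=\sum_{(q,\lambda)\in\mathcal Q_{j,i}}Q_{K_{j,i}}\big(v_q*\psi_\lambda^{(i)}\big).
\]
By \eqref{eq:gain}, $|Z_{j,i}-Z_{j,i-1}|\le C\sum_{(q,\lambda)\in\mathcal Q_{j,i}}\Gamma(v_q*\psi^{(i)}_\lambda)$. Further, $Z_{j,k}\ge0$, because $K_{j,k}\ge0$ and $v_q\ge0$. A nonempty path lies in $\mathcal Q_{j,i}$ for at most $2l+1$ values of $j$. Summing over $i$ and $j$, we see that $-\sum_jZ_{j,0}$ is at most $C$ times \eqref{eq:telescope}. The result follows from \eqref{eq:negative}.
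\end{proof}

\begin{lemma}\label{lem:space}
Let $\|w\|=1$ and $B(w)=R^{2n}<\infty$. For $\lambda=(j,r)$, write $z=2^jR$. Then
\begin{enumerate}
\item[(i)] $\|w\|_1\le CR^{n/2}$, \ $\||x|^\alpha w\|_1\le CR^{n/2+\alpha}$ \ and \ $\|w*\psi_\lambda\|^2\le Cz^n$;
\item[(ii)] $B(w*\psi_\lambda)\le C2^{-2nj}(z^n+z^{2n})$;
\item[(iii)] $\sum_{\lambda:\,z\ge T}B(w*\psi_\lambda)\le(1+C/T)B(w)$ for $T\ge1$;
\item[(iv)] $\sum_\lambda\|w*\psi_\lambda\|^{2\kappa}B(w*\psi_\lambda)^\nu\le C_0B(w)^\nu$ for a constant $C_0>1$;
\item[(v)] $\PP_w(j_1\ge t)\le C2^{-2\alpha t}I_0(w)$ \ and \ $\PP_w(j_1\le t)\le C2^{2n\nu t}B(w)^\nu$ for $t\in\R$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Apply the Schwarz inequality with the weight $1+|x/R|^{2n}$, and use $\|w*\psi_\lambda\|\le\|w\|_1\|\psi_\lambda\|$.

(ii) Young's inequality gives
\[
\||x|^n(w*\psi_\lambda)\|\le C\big(R^n\|\psi_\lambda\|_1+\|w\|_1\||x|^n\psi_\lambda\|\big)\le C2^{-nj}(z^n+z^{n/2}).
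\]

(iii) We have $\big||x|^n-|x-y|^n\big|\le C(|y||x-y|^{n-1}+|y|^n)$ and $\||x|^{n-1}w\|\le R^{n-1}$. Hence, for $z\ge1$,
\[
\big\||x|^n(w*\psi_\lambda)-(|x|^nw)*\psi_\lambda\big\|\le C(2^{-j}R^{n-1}+2^{-nj})\le CR^n/z .
\]
Now use Minkowski's inequality in $\ell^2$, and apply \eqref{eq:LP} to $|x|^nw$.

(iv) The terms with $z\ge1$ are handled by H\"older's inequality and (iii). By (i) and (ii), a term with $z<1$ is at most $Cz^{n(\kappa-\nu)}B(w)^\nu$, and $\kappa>\nu$.

(v) By \eqref{eq:LP} and \eqref{eq:alpha}, $\sum_{\lambda:\,j\ge t}|\hat\psi_\lambda(\xi)|^2\le\min(1,C|2^{-t}\xi|^2)\le C|2^{-t}\xi|^{2\alpha}$. By (i), $\PP_w(j_1\le t)\le\min(1,C(2^tR)^n)\le C(2^tR)^{2n\nu}$.
\end{proof}

These lemmas already decide the two extreme regimes, for arbitrary pooling factors.

\begin{proposition}\label{prop:general}
There are positive numbers $\gamma_-$ and $\gamma_+$, depending only on the wavelet family, such that the network conserves energy if $\liminf S_k/k<\gamma_-$ and traps energy if $\liminf S_k/k>\gamma_+$. In particular, it traps energy whenever $s_k\to\infty$.
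\end{proposition}

\begin{proof}
Let $f\in\mathcal D$ and $\|f\|=1$. Define $\gamma_\pm$ by $2^{-2\alpha(n+1)\gamma_-}=1-\eta$ and $2^{2n\nu\gamma_+}=C_0$. Apply Lemma \ref{lem:contraction} to consecutive blocks of $n+1$ layers after the first layer, and apply Lemma \ref{lem:space}(iv) to each layer. We get
\[
\EE_fI_0(u_k)\le C2^{2\alpha(S_k-\gamma_-k)}I_0(f),\qquad \EE_fB(u_k)^\nu\le2^{2n\nu(\gamma_+k-S_k)}B(f)^\nu .
\]
Now use Lemma \ref{lem:space}(v). In the first case, $\liminf_k\PP_f(j_{k+1}\ge t)=0$ for every $t$, so $j_*=-\infty$ almost surely. In the second case, $\sum_k\PP_f(j_{k+1}\le0)<\infty$, so $j_*>-\infty$ almost surely. Proposition \ref{prop:reduction} completes the proof.
\end{proof}

\begin{definition}
The pooling factors are \emph{regular with base} $s\in[1,2)$ if every $s_k/s$ is a power of two.
\end{definition}

Every constant sequence is regular, and so is every sequence in $\{1,2,4,\dots\}$. By Lemma \ref{lem:path}(ii), the regular case reduces to the case $s_k=s$. \emph{We assume $s_k=s$ from here up to Theorem \ref{thm:law}}, and constants may depend on $s$. Then $(u_k)$ is a time-homogeneous Markov chain on
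\[
\X=\{u\in\mathcal D:\ u\ge0,\ \|u\|=1\}.
\]
Write $L_\lambda w=D_s(w*\psi_\lambda)$, so that $U[\lambda]w=|L_\lambda w|$. Put
\[
I(v)=\sum_{i=0}^ns^{-2\alpha i}\sum_{q\in\Lambda^i}I_0(U[q]v).
\]
Then $I_0\le I\le(n+1)I_0$ and $I(D_2v)=2^{2\alpha}I(v)$. By Lemma \ref{lem:contraction}, for real $v$,
\begin{equation}\label{eq:I}
\sum_\lambda I(U[\lambda]v)\le s^{2\alpha}\big(I(v)-\eta I_0(v)\big)\le s^{2\alpha}\theta_0I(v),\qquad\theta_0=1-\frac\eta{n+1}.
\end{equation}

\begin{definition}
The \emph{level} of $u\in\X$ is $\ell(u)=\frac1{2\alpha}\log_2I(u)$. We call $u$ \emph{normalized} if $0\le\ell(u)<1$. The \emph{uncertainty product} of two functions is
\[
V(u,w)=c_0\,I(u)^\kappa B(w)^\nu,\qquad V(u)=V(u,u),
\]
where $c_0$ is chosen so that $V\ge1$ on $\X$.
\end{definition}

Such a $c_0$ exists. Indeed, $|\hat u|\le CR^{n/2}$ by Lemma \ref{lem:space}(i), so half of the energy of $u$ lies in $|\xi|\ge c/R$. Note that $\ell(D_2u)=\ell(u)+1$ and $V(D_2u,D_2w)=V(u,w)$. It will be important that the next estimate allows two different functions.

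\begin{proposition}\label{prop:drift}
There exist $\theta<1$ and $K<\infty$ such that, for all $u\in\X$ and $w\in L^2$ with $B(w)<\infty$,
\begin{equation}\label{eq:drift}
\sum_\lambda V(U[\lambda]u,L_\lambda w)\le\theta V(u,w)+K\|w\|^{2\nu}.
\end{equation}
In particular, $\EE_uV(u_1)\le\theta V(u)+K$, and with $K'=K/(1-\theta)$,
\begin{equation}\label{eq:driftk}
\EE_uV(u_k)\le\theta^kV(u)+K'\le CV(u).
\end{equation}
\end{proposition}

\begin{proof}
Let $\|w\|=1$, and let $z$ be as in Lemma \ref{lem:space}. By H\"older's inequality, \eqref{eq:I} and Lemma \ref{lem:space}(iii), the terms with $z\ge T$ add up to at most $\theta_0^\kappa(1+C/T)^\nu V(u,w)$. The powers of $s$ cancel because $\alpha\kappa=n\nu$. Fix $T$ so that $\theta:=\theta_0^\kappa(1+C/T)^\nu<1$. By \eqref{eq:alpha}, $I(U[\lambda]u)\le CI_0(u*\psi_\lambda)\le C2^{2\alpha j}$. Together with Lemma \ref{lem:space}(ii), this bounds the remaining terms by $C\sum_{z<T}(z^n+z^{2n})^\nu\le K$.
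\end{proof}

Let $X_k=j_{k+1}-j_k$, $k\ge1$, denote the increments of the scale.

\begin{lemma}\label{lem:moments}
For $u\in\X$ and $k\ge0$, each of the variables $j_{k+1}-\ell(u_k)$, $\ell(u_{k+1})-\ell(u_k)$ and $X_{k+1}$ has norm at most $CV(u)^{1/16}$ in $L^4(\PP_u)$.
\end{lemma}

\begin{proof}
We have $V(u)=c_02^{2n\nu\ell(u)}B(u)^\nu$. So Lemma \ref{lem:space}(v) gives $\PP_u(|j_1-\ell(u)|\ge t)\le CV(u)2^{-ct}$ for $t\ge0$. Let $Y=\ell(u_1)-\ell(u)$. By \eqref{eq:I}, $\EE_u2^{2\alpha Y}\le2$. Since $V(u_1)\ge1$, Lemma \ref{lem:space}(iv) gives
\[
\EE_u2^{-2n\nu Y}\le c_02^{2n\nu\ell(u)}\,\EE_uB(u_1)^\nu\le C_0V(u).
\]
Hence $Y$ obeys the same tail bound. By the Markov property and \eqref{eq:driftk}, the first two variables obey it for every $k$. Their $L^4$ norms are therefore at most $C(1+\log V(u))$. Finally, $X_{k+1}$ is a signed sum of three such variables.
\end{proof}

A very coarse wavelet sees a localized function as a point mass. Indeed, $\psi^r\in H^\alpha$ gives $\|\psi_\lambda(\cdot-y)-\psi_\lambda\|\le C|2^jy|^\alpha\|\psi_\lambda\|$, and hence
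\begin{equation}\label{eq:point}
\Big\|w*\psi_\lambda-\Big(\int w\Big)\psi_\lambda\Big\|\le C2^{\alpha j}\,\|\psi_\lambda\|\,\||x|^\alpha w\|_1 .
\end{equation}

\begin{lemma}\label{lem:coarse}
For each $M$ there exist $j_M$ and $C_M$ such that the following hold for all normalized $u\in\X$ with $V(u)\le M$ and all $\lambda=(j,1)$ with $j\le j_M$.
\begin{enumerate}
\item[(i)] $\int u\ge c$ and $\PP_u(\lambda)=\|u*\psi_\lambda\|^2\ge c\|\psi_\lambda\|^2$, where $\|\psi_\lambda\|^2=2^{nj}\|\psi^1\|^2$.
\item[(ii)] The distance from $u^\lambda$ to $D_s|\psi_\lambda|/\|\psi_\lambda\|$ is at most $C_M2^{\alpha j}$.
\item[(iii)] $\ell(u^\lambda)\le j+C_M$ and $V(u^\lambda)\le C_M$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $I_0(u)\le2$, a fixed ball carries half of the mass of $|\hat u|^2$. Since $u\ge0$, we have $|\hat u|\le\int u$. Hence $\int u\ge c$. Also $B(u)\le C_M$, so $\|u\|_1$ and $\||x|^\alpha u\|_1$ are at most $C_M$. Now (i) and (ii) follow from \eqref{eq:point}. Further, $I_0(u*\psi_\lambda)\le\|u\|_1^2I_0(\psi_\lambda)\le C_M2^{(n+2\alpha)j}$, and $B(u*\psi_\lambda)\le C_M2^{-nj}$ by Lemma \ref{lem:space}(ii). Dividing by $\|u*\psi_\lambda\|^2$, we get (iii).
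\end{proof}

\section{\textbf{Loss of memory and the law of the scales}}

We first show that two inputs sent along the same path acquire the same shape.

\begin{proposition}\label{prop:sync}
There exists $\theta_1<1$ such that, for all normalized $u,v\in\X$ and $k\ge1$,
\[
\sum_{q\in\Lambda^k}\min\big(\PP_u(q),\PP_v(q)\big)\,\|u^q-v^q\|\le C\theta_1^k\big(V(u)+V(v)\big).
\]
\end{proposition}

\begin{proof}
Let $\beta>0$ be a constant to be chosen. For $u\in\X$, $w\in\mathcal D$ and nonnegative $v\in\mathcal D$, put
\[
\mathcal L(u,w)=\|w\|^\nu+\beta\big(\|w\|^\nu V(u)^{1/2}+V(u,w)^{1/2}\big),\qquad\Delta(u,v)=\inf_{t\ge0}\mathcal L(u,v-tu).
\]
The functional $\mathcal L$ is homogeneous of degree $\nu$ in $w$ and increases with $|w|$. Along the random path $q=(\lambda_1,\dots,\lambda_k)$ with law $\PP_u$, put $v_k=U[q]v/\|U[q]u\|$. We claim that, for suitable $\beta$ and $\theta_1<1$,
\begin{equation}\label{eq:sync}
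\EE_u\Delta(u_1,v_1)\le\theta_1\Delta(u,v).
\end{equation}

Fix $t\ge0$ and let $w=v-tu$. It suffices to bound the left-hand side by $\theta_1\mathcal L(u,w)$. This is trivial if $w=0$. By homogeneity and a joint dyadic dilation, we may thus assume that $\|w\|=1$ and that $u$ is normalized. Then $\mathcal L(u,w)=1+\beta Y$, where $Y=V(u)^{1/2}+V(u,w)^{1/2}$.

Put $w_1=L_{\lambda_1}w/\|U[\lambda_1]u\|$. Since $t\ge0$, we have $|v_1-tu_1|\le|w_1|$, and so $\Delta(u_1,v_1)\le\mathcal L(u_1,w_1)$. By \eqref{eq:LP}, $\EE_u\|w_1\|^2\le1$. The Schwarz inequality and Proposition \ref{prop:drift} now give
\begin{equation}\label{eq:weights}
\EE_u\big(\|w_1\|^\nu V(u_1)^{1/2}+V(u_1,w_1)^{1/2}\big)\le\sqrt\theta\,Y+2\sqrt K .
\end{equation}
Fix $\theta'\in(\sqrt\theta,1)$, and choose $M$ so that the right-hand side is at most $\theta'Y$ for $Y\ge M$.

\emph{Case 1: $Y\ge M$.} Then
\[
\EE_u\Delta(u_1,v_1)\le1+\beta\theta'Y\le\frac{1+\beta\theta'M}{1+\beta M}\,\mathcal L(u,w).
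\]

\emph{Case 2: $Y<M$.} Then $B(u),B(w)\le C_M$. Put $t'=\int v/\int u\ge0$ and
\[
w'=v-t'u=w-\frac{\int w}{\int u}\,u .
\]
Then $\int w'=0$. By Lemmas \ref{lem:space}(i) and \ref{lem:coarse}(i), $\|w'\|$, $B(w')$ and $\||x|^\alpha w'\|_1$ are at most $C_M$. Define $w_1'$ from $w'$ in the same way as $w_1$, so that also $\Delta(u_1,v_1)\le\mathcal L(u_1,w_1')$. By \eqref{eq:point} and Lemma \ref{lem:coarse}(i), there are $\lambda_*$ and $p_0>0$, depending only on $M$, such that $p:=\PP_u(\lambda_*)\ge p_0$ and $\|w_1'\|^\nu\le\frac14$ when $\lambda_1=\lambda_*$.

We use $w_1'$ on this event and $w_1$ on its complement. By H\"older's inequality, the terms without $\beta$ have expectation at most
\[
\frac p4+(1-p)^{1-\nu/2}\le1-\frac p2 .
\]
The terms with $\beta$ have expectation at most $\beta C_M$, by \eqref{eq:weights} and its analogue for $w'$. Choosing $\beta=p_0/(4C_M)$, we get $\EE_u\Delta(u_1,v_1)\le(1-p_0/4)\mathcal L(u,w)$. This proves \eqref{eq:sync}.

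If $u,v\in\X$ are normalized, then $V(u,v)\le2V(v)$. Iterating \eqref{eq:sync}, we obtain
\[
\EE_u\Delta(u_k,v_k)\le\theta_1^k\mathcal L(u,v)\le C\theta_1^k\big(V(u)+V(v)\big).
\]
On the path $q$, we have $v_k=(\PP_v(q)/\PP_u(q))^{1/2}v^q$. As $u^q$ and $v^q$ are nonnegative unit vectors, the number $\|u^q-v^q\|/\sqrt2$ is at most $1$ and at most $\inf_t\|v^q-tu^q\|$. Hence
\[
\PP_u(q)\,\Delta(u_k,v_k)\ge\PP_u(q)^{1-\nu/2}\,\PP_v(q)^{\nu/2}\,\|u^q-v^q\|/\sqrt2,
\]
from which the result follows.
\end{proof}

Let $\mathcal T_m$ be the $\sigma$-algebra generated by the increments $X_k$, $k>m$, and put
\[
d_m(u,v)=\sup_{E\in\mathcal T_m}|\PP_u(E)-\PP_v(E)| .
\]

\begin{proposition}\label{prop:mixing}
For all $u,v\in\X$ and $m\ge0$, we have $d_m(u,v)\le Ce^{-c\sqrt m}\big(V(u)+V(v)\big)$.
\end{proposition}

\begin{proof}
By Lemma \ref{lem:path}, $d_m(u,v)\le2\|u-v\|$, and $d_m$ does not change when $u$ and $v$ are dilated by two unrelated powers of two. For a new constant $\beta>0$, let
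\[
\omega_m=\sup_{u,v\in\X}\frac{d_m(u,v)}{1+\beta(V(u)+V(v))}\le1 .
\]
Take $u,v$ normalized, and put $Y=V(u)+V(v)$. Let $k\ge1$. Couple two paths $q,q'\in\Lambda^k$ with laws $\PP_u$ and $\PP_v$ maximally, so that $q=q'=x$ with probability $\min(\PP_u(x),\PP_v(x))$. By the Markov property, $d_{k+m}(u,v)\le\EE\,d_m(u^q,v^{q'})$. We use Proposition \ref{prop:sync} on $\{q=q'\}$ and \eqref{eq:driftk} on its complement. This gives
\begin{equation}\label{eq:coupling}
d_{k+m}(u,v)\le C\theta_1^kY+\omega_m\big[\PP(q\ne q')+\beta(\theta Y+2K')\big].
\end{equation}

Fix $\theta'\in(\theta,1)$ and $M$ such that $\theta Y+2K'\le\theta'Y$ for $Y\ge M$. For such $Y$, the bracket is at most $\frac{1+\beta\theta'M}{1+\beta M}(1+\beta Y)$.

Let $Y<M$. Lemma \ref{lem:coarse} provides $\lambda$ and $p_0>0$, depending only on $M$, such that $\PP_u(\lambda),\PP_v(\lambda)\ge p_0$ and $\|u^\lambda-v^\lambda\|\le\frac14$. By Lemma \ref{lem:path}(iii), the measures $\PP_{u^\lambda}$ and $\PP_{v^\lambda}$ differ by at most $\frac12$ on every event. Hence $\PP(q=q')\ge p_0/2$, \emph{however large $k$ is}. With $\beta=p_0/(4M+8K')$, the bracket is at most $1-p_0/4$.

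Thus \eqref{eq:coupling} yields $\omega_{k+m}\le C\theta_1^k+\theta_2\omega_m$, with $\theta_2<1$ independent of $k$ and $m$. Iterating $k$ times, we get $\omega_{k^2}\le C\theta_1^k+\theta_2^k$. Since $\omega_m$ is nonincreasing, the result follows.
\end{proof}

\begin{lemma}\label{lem:stationary}
There is a law $\PP_*$ under which $(X_k)$ is strictly stationary, has a finite fourth moment, and has strong mixing coefficients $O(e^{-c\sqrt m})$, such that
\begin{equation}\label{eq:TV}
\sup_{E\in\mathcal T_m}|\PP_u(E)-\PP_*(E)|\le Ce^{-c\sqrt m}\,V(u),\qquad u\in\X .
\end{equation}
The left-hand side tends to zero also when $u$ is replaced by any nonzero $f\in L^2(\R^n)$.
\end{lemma}

\begin{proof}
Under $\PP_u$, the laws of $(X_{m+i})_{i\ge1}$ and $(X_{k+m+i})_{i\ge1}$ differ in total variation by at most $\EE_ud_m(u,u_k)\le Ce^{-c\sqrt m}V(u)$. So these laws converge. The limit $\PP_*$ is shift invariant, satisfies \eqref{eq:TV}, and does not depend on $u$ by Proposition \ref{prop:mixing}. The fourth moment is finite by Lemma \ref{lem:moments} and Fatou's lemma.

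Let $E_1\in\sigma(X_1,\dots,X_i)$ and $E_2\in\mathcal T_{i+1+m}$, and shift both events by $k$ steps. The first is then determined by $\lambda_1,\dots,\lambda_{k+i+1}$. Given these steps, the $\PP_u$-probability of the second is within $Ce^{-c\sqrt m}V(u_{k+i+1})$ of $\PP_*(E_2)$. Taking expectations and letting $k\to\infty$, we get
\[
|\PP_*(E_1\cap E_2)-\PP_*(E_1)\PP_*(E_2)|\le CK'e^{-c\sqrt m}.
\]
If $f\in\mathcal D$, then $u_1\in\X$, and the last assertion follows from \eqref{eq:TV} by bounded convergence. It extends to all $f$ by Lemma \ref{lem:path}(iii).
\end{proof}

\begin{lemma}\label{lem:corrector}
Let $\mu=\EE_*X_1$. There is a function $h$ on $\X$, with $h(D_2u)=h(u)$ and $|h|\le CV^{1/8}$, such that
\begin{equation}\label{eq:poisson}
\EE_u\big(\ell(u_1)+h(u_1)\big)=\ell(u)+h(u)+\mu .
\end{equation}
Moreover, for each $u\in\X$, both $\EE_uj_{k+1}$ and $\EE_u\ell(u_k)$ equal $k\mu+O(1)$.
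\end{lemma}

\begin{proof}
Let $\delta_k\le1$ be the left-hand side of \eqref{eq:TV} for $m=k-1$. By a maximal coupling, the Schwarz inequality and Lemma \ref{lem:moments},
\[
|\EE_uX_k-\mu|\le C\delta_k^{1/2}V(u)^{1/16}\le C\delta_k^{1/16}V(u)^{1/16}\le Ce^{-c\sqrt k}V(u)^{1/8}.
\]
Hence $\EE_uj_{k+1}-k\mu-\ell(u)$ is bounded by $CV(u)^{1/8}$ and converges to a limit $h(u)$. The Markov property and dominated convergence give \eqref{eq:poisson}. The statement on $\EE_u\ell(u_k)$ follows from Lemma \ref{lem:moments}.
\end{proof}

From now on, $G_k$ is the $k$-th partial sum of a sequence of independent standard normal variables. We use two published results.
\begin{enumerate}
\item[(P1)] (Kuelbs and Philipp \cite[Theorem 4]{KP}.) Let $(X_k)$ be a strictly stationary real sequence with mean $\mu$, a finite third moment and strong mixing coefficients $O(m^{-4})$. Then $\sigma^2=\lim_kk^{-1}\operatorname{Var}(X_1+\dots+X_k)$ exists. If $\sigma>0$, then on a suitable probability space $X_1+\dots+X_k=k\mu+\sigma G_k+O(k^{1/2-\varepsilon})$ almost surely, for some $\varepsilon\in(0,\frac12)$.
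\item[(P2)] (Goldstein \cite{Go}.) If the total variation distance between the laws of $(X_k)_{k>m}$ and $(X'_k)_{k>m}$ tends to zero, then the two real sequences can be coupled so that, almost surely, $X_k=X_k'$ for all large $k$.
\end{enumerate}

\begin{theorem}\label{thm:law}
For every wavelet family and every $s\in[1,2)$, there exist $\gamma>0$, $\sigma>0$ and $\varepsilon\in(0,\frac12)$ with the following property. Let the pooling factors be regular with base $s$, and let $f\in L^2(\R^n)$ be nonzero. Then the path with law $\PP_f$ can be coupled with $(G_k)$ so that
\begin{equation}\label{eq:law}
j_{k+1}=S_k-\gamma k+\sigma G_k+O(k^{1/2-\varepsilon})\qquad\text{almost surely.}
\end{equation}
\end{theorem}

\begin{proof}
By Lemma \ref{lem:path}(ii), we may assume $s_k=s$. Put
\[
\gamma=\log_2s-\mu,
\]
and let $\sigma$ be given by (P1) for the law $\PP_*$. Fix $u\in\X$. By \eqref{eq:I} and Jensen's inequality,
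\[
\EE_u\ell(u_k)\le\ell(u)+k\Big(\log_2s+\frac{\log_2\theta_0}{2\alpha}\Big).
\]
So Lemma \ref{lem:corrector} gives $\gamma\ge-\frac1{2\alpha}\log_2\theta_0>0$.

Next we show that $\sigma>0$. By \eqref{eq:poisson}, $H_k=\ell(u_k)+h(u_k)-k\mu$ is a square integrable martingale under $\PP_u$. By \eqref{eq:driftk}, there is an $M$ such that $\PP_u(V(u_k)\le M)\ge\frac12$ for all $k$. On this event, apply Lemma \ref{lem:coarse} to the normalized dyadic dilate of $u_k$. It shows that $H_{k+1}-H_k\le j+C_M$ with conditional probability at least $c2^{nj}$, for each $j\le j_M$. Fix such a $j$ with $j+C_M\le-1$. Then $\EE_u(H_{k+1}-H_k)^2\ge c_1>0$ for all $k$.

By Lemmas \ref{lem:moments} and \ref{lem:corrector}, $j_{k+1}-k\mu-H_k$ is bounded in $L^2(\PP_u)$. Since martingale increments are orthogonal,
\[
\|X_{k+1}+\dots+X_{k+N}-N\mu\|_{L^2(\PP_u)}\ge\sqrt{c_1N}-C_u .
\]
Let $k\to\infty$, using \eqref{eq:TV} and the bounded fourth moments. We obtain $\sigma^2\ge c_1$.

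Finally, by Lemma \ref{lem:stationary} and (P2), the increments under $\PP_f$ can be made to agree eventually with a sequence of law $\PP_*$. Joining this coupling with the one in (P1), we get \eqref{eq:law}.
\end{proof}

\section{\textbf{Analysis of energy conservation under pooling}}

In this section the pooling factors are regular, and $\gamma$ and $\sigma$ are the constants of Theorem \ref{thm:law}. They depend only on the wavelet family and the base. In particular, they do not depend on $J$ or on the parameters of the SAFT.

\begin{theorem}\label{thm:main}
The SAFT wavelet network conserves energy if and only if
\begin{equation}\label{eq:criterion}
\inf_{k}\big(S_k-\gamma k+\sigma G_k\big)=-\infty\qquad\text{almost surely.}
\end{equation}
If \eqref{eq:criterion} fails, then the network traps energy.
\end{theorem}

\begin{proof}
Put $e_k=k^{(1-\varepsilon)/2}$. For $i\in\{-1,0,1\}$, let
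\[
E_i=\Big\{\inf_k\big(S_k-\gamma k+\sigma G_k+ie_k\big)>-\infty\Big\}.
\]
By Kolmogorov's zero-one law, $\PP(E_0)\in\{0,1\}$. The increments of $e_k$ are square summable. So, by the Cameron--Martin theorem, the three sequences $(\sigma G_k+ie_k)_k$ have mutually absolutely continuous laws. Hence $\PP(E_{-1})=\PP(E_0)=\PP(E_1)$. By \eqref{eq:law}, up to null sets,
\[
E_{-1}\subseteq\{j_*>-\infty\}\subseteq E_1 .
\]
Thus $\PP_f(j_*>-\infty)=\PP(E_0)$ for every $f\ne0$. The result follows from Proposition \ref{prop:reduction}.
\end{proof}

\begin{corollary}\label{cor:threshold}
\begin{enumerate}
\item[(i)] Let $S_k=\rho k+O(\sqrt k)$. Then the network conserves energy if $\rho\le\gamma$ and traps energy if $\rho>\gamma$.
\item[(ii)] Let $S_k=\gamma k+\sigma\sqrt k\,\phi_k+O(1)$, where $\phi_k$ is positive and increasing. Then the network conserves energy if and only if $\sum_kk^{-1}\phi_ke^{-\phi_k^2/2}=\infty$.
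\end{enumerate}
\end{corollary}

\begin{proof}
Part (i) follows from the law of the iterated logarithm. For (ii), Feller's test \cite{F} says that the event ``$G_k<-\sqrt k\,\phi_k$ infinitely often'' has probability one if the series diverges and zero if it converges. In the second case \eqref{eq:criterion} fails. In the first case, the Cameron--Martin theorem allows us to replace $G_k$ by $G_k+k^{1/4}$ in this event, and \eqref{eq:criterion} follows.
\end{proof}

\begin{remark}
Suppose that $|\xi||\hat\varphi(\xi)|$ is bounded. Under $C_{\frac ab}$, the $\A$-translation $T_t^\A$ of \cite{RV} becomes an ordinary translation times a unimodular constant. So \cite[Theorem 1]{WB} gives, for $k\ge1$,
\[
|||\Phi^k(T_t^\A f)-\Phi^k(f)|||\le C|t|\,2^{-S_k}\|f\| .
\]
Thus asymptotic invariance and energy conservation are compatible for every wavelet family. With base $1$, the choice $S_k=\lfloor\gamma k\rfloor$ conserves energy and makes the factor $2^{-S_k}$ of order $2^{-\gamma k}$. At any faster exponential rate, energy is trapped.
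\end{remark}

The transition is sharp, in the sense that the decay is exponential at every subcritical rate.

\begin{theorem}\label{thm:exponential}
If $\limsup S_k/k<\gamma$, then there exists $c_2>0$ such that $W_N(f)=O(e^{-c_2N})$ for every $f$ with $C_{\frac ab}f\in\mathcal D$.
\end{theorem}

\begin{proof}
We may take $a=0$ and $\|f\|=1$. We work with the chain for $s_k=s$. For small $\tau>0$, put
\[
F_\tau=1+\tau h+\tau^{3/2}V^{1/4}.
\]
Since $\tau|h|\le C\tau^{1/4}(1+\tau^{3/2}V^{1/4})$, we have $\frac12\le F_\tau\le CV^{1/4}$.

Let $u\in\X$, $V=V(u)$ and $Y=\ell(u_1)-\ell(u)$. Recall that $\EE_u2^{2\alpha Y}\le2$ and $\|Y\|_{L^4}\le CV^{1/16}$. Hence, for small $\tau$,
\[
\EE_u|e^{\tau Y}-1-\tau Y|\le C\tau^2V^{1/8},\qquad\|e^{\tau Y}-1\|_{L^2}\le C\tau V^{1/16},\qquad\|(e^{\tau Y}-1)_+\|_{L^2}\le C\tau .
\]
Combining these with \eqref{eq:poisson}, Proposition \ref{prop:drift} and the Schwarz inequality, we get
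\[
\EE_u\big(e^{\tau Y}F_\tau(u_1)\big)\le1+\tau(h(u)+\mu)+\tau^{3/2}\big(\theta^{1/4}V^{1/4}+K^{1/4}\big)+C\tau^2V^{1/4}.
\]
On the other hand,
\[
(1+\tau\mu+K^{1/4}\tau^{3/2})F_\tau(u)\ge1+\tau(h(u)+\mu)+\tau^{3/2}\big(V^{1/4}+K^{1/4}\big)-C\tau^2V^{1/4}.
\]
If $2C\tau^{1/2}\le1-\theta^{1/4}$, the second expression dominates the first. Iterating, we obtain
\begin{equation}\label{eq:laplace}
\EE_ue^{\tau\ell(u_N)}\le Ce^{\tau\ell(u)}V(u)^{1/4}\exp\big(N(\tau\mu+K^{1/4}\tau^{3/2})\big).
\end{equation}
For complex $f\in\mathcal D$, \eqref{eq:I} holds with $1$ in place of $\theta_0$. So $\EE_fI(u_1)<\infty$, and the proof of Proposition \ref{prop:drift} gives $\EE_fV(u_1)<\infty$. We can therefore average \eqref{eq:laplace} over the first step.

Choose $\delta>0$ such that $S_N+J\le(\gamma-\delta)N$ for large $N$. By Lemma \ref{lem:path}, $W_{N+1}(f)\le\PP_f(j_{N+1}\ge(\mu+\delta)N)$ for these $N$. By Lemma \ref{lem:space}(v), $\PP_u(j_1\ge t)\le\min(1,C2^{2\alpha(\ell(u)-t)})\le Ce^{\tau(\ell(u)-t)}$. Hence
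\[
W_{N+1}(f)\le C_f\exp\big(-N(\delta\tau-K^{1/4}\tau^{3/2})\big),
\]
and it remains to take $\tau$ small.
\end{proof}

Finally, we determine how deep the network must be when the window $2^J$ is large. Let $\mathcal N$ denote the standard normal distribution function.

\begin{theorem}\label{thm:cutoff}
Let $S_k=\rho k+o(\sqrt k)$, and let $f\in L^2(\R^n)$.
\begin{enumerate}
\item[(i)] Let $\rho<\gamma$ and $x\in\R$. If
\[
N=\Big\lfloor\frac J{\gamma-\rho}+\frac{x\sigma\sqrt J}{(\gamma-\rho)^{3/2}}\Big\rfloor,
\]
then $W_N(f)\to(1-\mathcal N(x))\|f\|^2$ as $J\to\infty$.
\item[(ii)] Let $\rho=\gamma$ and $t>0$. If $N=\lfloor tJ^2\rfloor$, then $W_N(f)\to\big(2\mathcal N(\frac1{\sigma\sqrt t})-1\big)\|f\|^2$ as $J\to\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $f\neq0$ and $\delta=\gamma-\rho$. By Lemma \ref{lem:path}(i) and \eqref{eq:law}, $W_N(f)/\|f\|^2$ is the probability that
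\[
\min_{0\le k<N}(\sigma G_k-\delta k)+o(\sqrt N)\ge-J .
\]
Let $\delta>0$. Reversing time, we see that the minimum differs from $\sigma G_N-\delta N$ by a quantity which is bounded in probability. Since $(\delta N-J)/(\sigma\sqrt N)\to x$, we get (i). If $\delta=0$, then $N^{-1/2}\min_{k<N}G_k$ converges in law to $-|G_1|$, by Donsker's theorem and the reflection principle. This gives (ii).
\end{proof}

\begin{remark}
For $a=0$ and $s_k=1$, Theorem \ref{thm:cutoff} concerns Mallat's scattering transform. For every input, all but an arbitrarily small part of its energy lies in the layers of depth $J/\gamma+O(\sqrt J)$ as $J\to\infty$. The convergence is not uniform in $f$, which is consistent with \cite{FG}.
\end{remark}

\section{\textbf{Estimates of the critical rate}}

The following bounds hold for every base. They show that the customary pooling factor $2$ can lie on either side of the threshold.

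\begin{example}
Let $0<\delta<\frac12$. Suppose that each $\hat\psi^r$ is supported in a ball with centre $\xi_r$ and radius $\delta|\xi_r|$. Such families are obtained from smooth partitions of unity. We use the demodulation argument of \cite{M} and \cite{WGB}. Pointwise, $|\nabla|v||\le|(\nabla-2\pi i2^j\xi_r)v|$. On the support of $\hat\psi_{j,r}$, we have $|\xi-2^j\xi_r|\le\frac\delta{1-\delta}|\xi|$. Hence, for a Gaussian $u\in\X$ and $s_k=s$,
\[
\EE_u\|\nabla u_k\|^2\le\Big(\frac{s\delta}{1-\delta}\Big)^{2k}\|\nabla u\|^2 .
\]
Since $2^{\ell(u_k)}\le C\|\nabla u_k\|$, Jensen's inequality and Lemma \ref{lem:corrector} give
\[
\gamma\ge\log_2\frac{1-\delta}\delta .
\]
In particular, the pooling factor $2$ conserves energy if $\delta\le\frac13$.
\end{example}

\begin{example}
Take the $2^n-1$ tensor Haar wavelets; Haar filters are the ones used in the experiments of \cite{RV}. Let $g(t)$ be the squared norm of the convolution with $t^{-1}\chi_{[0,t]}$, as an operator from $L^2[0,1]$ to $L^2(\R)$. Put $\bar g(y)=\sup_{t\ge y/2}g(t)$. A unit vector of $L^2[0,1]$ has at least half of its energy in $|\xi|\ge\frac14$, so $\bar g(y)<1$ for every $y>0$. Schur's test gives $g(t)\le\frac1t-\frac1{4t^2}$ for $t\ge\frac12$. So $\bar g(y)\le\frac2y-\frac1{y^2}$ for $y\ge1$.

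Let $s_k=s$, and start from the characteristic function $u$ of the unit cube. Then $u_k$ is supported in a cube of side $R_k$, where $R_0=1$ and $R_{k+1}=(R_k+2^{-j_{k+1}})/s$. If $l$ is a power of two, the Haar wavelets of side greater than $l$ together carry the energy $\|u_k*l^{-n}\chi_{[0,l]^n}\|^2\le g(l/R_k)^n$. Hence, given the first $k$ steps, the probability of $2^{-j_{k+1}}>yR_k$ is at most $\bar g(y)^n$. Therefore
\[
\EE_u\log_2\frac{sR_{k+1}}{R_k}\le\frac1{\ln2}\int_0^\infty\frac{\bar g(y)^n}{1+y}\,dy .
\]
Since $\log_2R_k\ge-j_k-1$, Lemma \ref{lem:corrector} shows that the right-hand side is an upper bound for $\gamma$. For $n=2$, it gives
\[
\gamma\le1+\frac1{\ln2}\int_0^1\frac{x(2-x)^2}{1+x}\,dx=\frac{41}{6\ln2}-8<1.86 .
\]
Thus the two-dimensional Haar network traps energy for every constant pooling factor of at least $4$. By dominated convergence, the bound tends to zero as $n\to\infty$. So, in all sufficiently high dimensions, the factor $2$ already traps energy.
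\end{example}

\begin{remark}
We have no closed formula for $\gamma$, and we do not know on which side of the threshold the factor $2$ lies for the two-dimensional Haar family. For pooling factors which are not regular, we have only Proposition \ref{prop:general}. Throughout, pooling means the dilation of \cite{WB} and \cite{RV} with the identity as pooling operator; max pooling is not covered.
\end{remark}

\end{document}
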